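# Closed signed Wald tests reject all one-sided null-hypotheses whenever Holm's procedure does

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed testing procedure based on signed Wald tests can reject fewer one-sided null-hypotheses than Holm's procedure. We ask whether it can also lose when the aim is to reject all of them, and show that it cannot at one-sided levels $\alpha\le0.025$. For any number of hypotheses and every positive definite correlation matrix, it rejects all hypotheses whenever Holm's procedure does. This was previously established for two hypotheses. Holm's thresholds $\alpha/k$ cannot be relaxed by more than a power of $\log k$. For the weighted test and $\alpha\le0.1$, we show that marginal significance of all hypotheses suffices under every choice of weights if and only if no correlation is positive. The main tool is a sharp Šidák-type inequality for the signed Wald statistic.

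## 1 Introduction

A confirmatory clinical trial is often designed to establish benefit on every endpoint in a pre-specified list. The probability of rejecting all the corresponding one-sided null-hypotheses, the conjunctive power, is then a central design quantity. It depends on the procedure used to control the family-wise type 1 error.

The usual benchmark is the procedure of Holm (1979), which is the closure (Marcus et al., 1976) of Bonferroni tests. The procedure of Hochberg (1988) rejects all hypotheses as soon as every marginal test does. For one-sided tests, however, it can exceed its level under negative correlation (Hochberg and Rom, 1995).

Pipper, Nordland and Holst (2025) propose closing signed Wald tests, which are versions of the one-sided likelihood ratio test (Kudô, 1963; Silvapulle, 1992) based on an estimated covariance matrix. They also introduce weights for the hypotheses. Their theoretical power comparison concerns the intersection test for two hypotheses, but their Table 2 suggests a property of the whole procedure. Neither weighting is uniformly better there for single hypotheses, yet the two have identical conjunctive power, at least as high as that of the minimum p-value procedure. For two equally weighted hypotheses, Holst et al. (2025, Supplement D) establish higher conjunctive power than Holm's procedure by evaluating the critical value as a function of the correlation.

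Standard bounds do not extend this to $J$ hypotheses. The correlation-free critical value for the signed Wald statistic (Perlman, 1969) is of order $J$, whereas rejection by Holm's procedure guarantees only a statistic of order $\log J$. A union bound loses the factor $1+1/2+\dots+1/J$.

In this paper we prove that, for all $J$ and all correlation matrices, the signed Wald p-value is at most Holm's largest adjusted p-value whenever the latter is at most $0.025$ (Theorem 1). The proof is analytic except for 25 evaluations of an explicit finite sum. We also show that there is little room in this bound when $J$ is large.

For the weighted test we determine when the rejection of all hypotheses needs no multiplicity adjustment, whatever the weights. This is so exactly when no correlation is positive (Theorem 2). The underlying inequality is a one-sided counterpart of the bound of Székely and Bakirov (2003) for Gaussian quadratic forms.

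We use two tools. The first is the inequality of Ehrhard (1983), applied through a tangent line as in Kwapień (1994) and Paouris and Valettas (2018). The second is a product bound in the spirit of Šidák (1967) for a penalized Wills functional (Vitale, 1996; Mourtada, 2023). Related bounds arise in universal coding. Barron and Luo (2008) obtain them by discretization, and Miyaguchi and Yamanishi (2019) in terms of a global smoothness constant. The bound proved here is attained and does not involve the correlations.

Section 2 fixes notation. Section 3 uses two hypotheses to mark out what can be true, and Section 4 treats the general case. Section 5 revisits the FLOW trial, and Section 6 is a discussion.

## 2 Setup and notation

We test $H_j:\theta_j\le\delta_j$, $j=1,\dots,J$, using an estimator $\hat\theta$. Let $\hat\Sigma$ be a positive definite estimate of the asymptotic covariance matrix of $\sqrt n(\hat\theta-\theta)$, and let $R$ be its correlation matrix. Write $\varphi$ and $\bar\Phi=1-\Phi$ for the standard normal density and tail, and put
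$$x_j=\sqrt n(\hat\theta_j-\delta_j)/\hat\Sigma_{jj}^{1/2},\qquad p_j=\bar\Phi(x_j).$$

For positive weights $W=\operatorname{diag}(w_1,\dots,w_J)$, the weighted signed Wald statistic for $\cap_jH_j$ is
$$T_w(x)^2=\min_{y\ge x}y^\top WR^{-1}Wy=\max_{a\ge0}\{2a^\top Wx-a^\top Ra\}.\tag{1}$$
The second form follows by Lagrange duality. Optimizing over the scale of $a$ gives
$$T_w(x)=\max\{a^\top Wx:\ a\ge0,\ a^\top Ra\le1\}.\tag{2}$$
Thus $T_w$ is convex, nondecreasing and positively homogeneous. The p-value, which Pipper et al. (2025) compute by simulation, is
$$p_{SW,w}=P\{T_w(X)\ge T_w(x)\},\qquad X\sim\mathcal N(0,R).$$
It is unchanged by rescaling $w$. For $W=I$ we write $T$ and $p_{SW}$.

Smaller intersections are tested with the corresponding parts of $x$, $w$ and $R$. The closed procedure rejects all hypotheses when every intersection has p-value at most $\alpha$. Our theorems are deterministic statements about $(x,R)$, so they apply at every sample size.

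Let $p_{[1]}\ge\dots\ge p_{[J]}$ be the ordered marginal p-values. Holm's procedure rejects all hypotheses exactly when
$$p_{[k]}\le\alpha/k,\qquad k=1,\dots,J.\tag{3}$$
This condition is inherited by every subfamily. It therefore suffices to study the full intersection for arbitrary $J$.

We write $z_k=\bar\Phi^{-1}(\alpha/k)$ and $z=z_1$. Their values at $\alpha=0.025$ are denoted $\zeta_k$ and $\zeta$. Throughout, $Y,Y_0,Y_1,\dots$ are independent standard normal variables.

The hazard $h=\varphi/\bar\Phi$ is increasing, satisfies $(\log h)'(v)=h(v)-v$, and obeys
$$v<h(v)<v+\frac1v\quad(v>0),\qquad h(v)-v>\frac{2}{v+\sqrt{v^2+8}}\quad(v\in\mathbb R).\tag{4}$$
The last inequality is due to Sampford (1953). The first pair shows that $h(v)/v$ decreases on $(0,\infty)$. In particular, $h(v)\le1.193\,v$ for $v\ge\zeta$.

## 3 The case of two one-sided hypotheses

For two equally weighted hypotheses with correlation $\rho$, and $T=T(x)>0$, the chi-bar-square distribution (Kudô, 1963) gives
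$$p_{SW}=\bar\Phi(T)+\frac{\arccos\rho}{2\pi}\,e^{-T^2/2}.$$

Take $\rho=0$ and $x=(\zeta_2,0)$. Then $p_{SW}=0.033$, so at level $0.025$ Holm's procedure rejects $H_1$ and the closed signed Wald procedure rejects nothing. A general comparison must therefore be confined to the rejection of all hypotheses.

With $\rho=0$, $\alpha=0.15$ and $x=(z,z)$, we find $p_{SW}=0.157$. Marginal significance can therefore suffice only under some restriction on $\alpha$.

Next let $\rho>0$ and $\alpha<1/2$, and suppose that $x_1=z$ and $w_2x_2\le\rho w_1z$. For $a\ge0$,
$$a^\top Wx\le w_1z(a_1+\rho a_2)\le w_1z\sqrt{a^\top Ra},$$
so $T_w(x)=w_1z$. Since $T_w(X)\ge\max(w_1X_1,w_2X_2)$, it follows that
$$p_{SW,w}\ge P(X_1\ge z\ \text{ or }\ w_2X_2\ge w_1z)>\alpha.\tag{5}$$
This applies to any fixed $x_2$ once $w_2/w_1$ is small. We conclude that, under positive correlation, neither marginal significance nor condition (3) is sufficient for all weights.

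## 4 The general case

### 4.1 Two Gaussian inequalities

Let $G$ be a standard normal vector. Ehrhard (1983) proved that $K\mapsto\Phi^{-1}\{P(G\in K)\}$ is concave under Minkowski convex combinations of nonempty convex sets.

Let $V$ be a finite convex function of $G$, and let $q(v)$ be its $\Phi(v)$-quantile. Applying Ehrhard's inequality to sublevel sets shows that $q$ is convex and nondecreasing. Moreover, $V$ has the law of $q(Y)$. Hence there is a $\beta\ge0$ such that
$$q(v)\ge q(z)+\beta(v-z)\qquad\text{for all }v.\tag{6}$$
In particular, $\log Ee^V\ge q(z)+\beta^2/2-\beta z\ge q(z)-z^2/2$. Therefore
$$Ee^V<e^{-z^2/2}\quad\Longrightarrow\quad P(V\ge0)<\alpha.\tag{7}$$

For the second inequality, take arbitrary vectors $y_1,\dots,y_J$ and constants $A,s>0$. Define the convex function
$$M(g)=\max_{a\in[0,A]^J}\Big\{\Big\langle\sum_ka_ky_k,\,g\Big\rangle-\frac12\Big\|\sum_ka_ky_k\Big\|^2-s\sum_ka_k\Big\}\ \ge0.$$
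We bound $Ee^{M(G)}$ in terms of
$$B(\sigma,s)=E(\sigma Y-s)^+=\sigma\varphi(s/\sigma)-s\bar\Phi(s/\sigma)=\int_0^\sigma\varphi(s/v)\,dv.$$

Let $M_k$ be the function built from $y_1,\dots,y_k$ only, with $M_0=0$. Put
$$f_k(g)=e^{M_k(g)-\|g\|^2/2}=\max_{a\in[0,A]^k}\exp\Big\{-\frac12\Big\|g-\sum_{i\le k}a_iy_i\Big\|^2-s\sum_{i\le k}a_i\Big\}.$$
Then $Ee^{M(G)}=\int f_J\big/\int f_0$, and
$$f_k(g)=\max_{0\le a\le A}f_{k-1}(g-ay_k)e^{-sa}.$$
If $y_k=0$, then $f_k=f_{k-1}$. Otherwise put $\sigma=\|y_k\|$, $\tau=s/\sigma$ and $D=A\sigma$.

Restrict $f_{k-1}$ to a line parametrized at unit speed in the direction $y_k$, and write the restriction as $f(t)=e^{-U(t)}$. The function $U$ is convex, being a partial minimum of a jointly convex function. Also $t^2/2-U(t)$ is convex and Lipschitz, because $M_{k-1}$ is. Consequently $U$ is continuously differentiable, there is a $t_0$ with $U'(t_0)=\tau$, and
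$$f(t_0+t)\ge f(t_0)e^{-\tau t-t^2/2}=f(t_0)\frac{\varphi(t+\tau)}{\varphi(\tau)}\qquad\text{for all }t.$$
Integrating gives
$$\int f\ge\frac{f(t_0)}{\varphi(\tau)},\qquad\int_{t_0}^\infty f\ge\frac{f(t_0)\bar\Phi(\tau)}{\varphi(\tau)}.$$

On the same line, $f_k$ equals $\max_{0\le d\le D}f(t-d)e^{-\tau d}$. The maximum is attained at $d=\min\{(t-t_0)^+,D\}$. The integral of $f_k$ along the line therefore exceeds $\int f$ by
$$(1-e^{-\tau D})\Big\{\frac{f(t_0)}\tau-\int_{t_0}^\infty f\Big\}\le(1-e^{-As})\Big\{\frac{\varphi(\tau)}\tau-\bar\Phi(\tau)\Big\}\int f.$$
The last bracket equals $B(\sigma,s)/s$. Integrating over all parallel lines and iterating in $k$ yields the following.

**Lemma.** *For any vectors $y_1,\dots,y_J$,*
$$Ee^{M(G)}\le\prod_{k=1}^J\Big\{1+\frac{1-e^{-As}}s\,B(\|y_k\|,s)\Big\},\tag{8}$$
*with equality if the vectors are orthogonal.*

By continuity, (8) also holds at $s=0$, with the fraction read as $A$. For unit vectors and $A\to\infty$, (1) shows that it has a direct meaning: $E\exp\{T(X-s\mathbf 1)^2/2\}$ is largest when $R=I$.

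### 4.2 Comparison with Holm's procedure

Assume (3) with $\alpha\le0.025$. The case $J=1$ is trivial, so let $J\ge2$ and relabel the hypotheses so that $x_k\ge z_k$. Put
$$r=T(x)\ge z_J,\qquad L=z(r-z),\qquad\sigma_k=\sqrt{r^2/z_k^2-1}.$$

Write $X_k=\langle v_k,G\rangle$, where $v_1,\dots,v_J\in\mathbb R^J$ are unit vectors with Gram matrix $R$. By (1), $r$ is the smallest norm of a vector $b$ satisfying $\langle v_k,b\rangle\ge x_k$ for all $k$. Let $rv_0$ be the minimizer. Then $\langle v_k,v_0\rangle\ge z_k/r>0$, and so
$$v_k=\langle v_k,v_0\rangle(v_0+y_k),\qquad y_k\perp v_0,\qquad\|y_k\|\le\sigma_k.$$

Decompose $G=G_0v_0+G_\perp$ into its independent parts. By (2), $p_{SW}$ is the probability of the event
$$G_0+\langle y,G_\perp\rangle\ge r\sqrt{1+\|y\|^2}\quad\text{for some }y\in\operatorname{conv}(y_1,\dots,y_J).\tag{9}$$
Every $y$ in this convex hull satisfies $\sqrt{1+\|y\|^2}\le r/z$. We bound the probability of (9) separately for $L\le3$ and $L>3$.

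**The case $L\le3$.** For $y$ as in (9),
$$r\sqrt{1+\|y\|^2}-r=\frac{r\|y\|^2}{1+\sqrt{1+\|y\|^2}}\ge\frac{rz}{r+z}\|y\|^2\ge\frac z2\|y\|^2.$$
Build $M$ from the vectors $zy_k$, with $A=1$ and any $s\ge0$. Then (9) implies $V\ge0$, where
$$V=z(G_0-r)+s+M(G_\perp).$$
This is a convex function of $G$, and $\log Ee^V=-z^2/2-L+s+\log Ee^{M(G_\perp)}$. By (7) and (8), we have $p_{SW}<\alpha$ provided that
$$s+\sum_k\log\Big\{1+\frac{1-e^{-s}}s\,B(z\sigma_k,s)\Big\}<L.\tag{10}$$

We first reduce (10) to $\alpha=0.025$. Since $dz_k/dz=h(z)/h(z_k)$ and $h(v)/v$ decreases, $z_k^2-z^2$ is nondecreasing in $z$. Hence $z_k^2\ge z^2+d_k$, where $d_k=\zeta_k^2-\zeta^2$. Using $zr=z^2+L$,
$$z^2\sigma_k^2\le\frac{(z^2+L)^2}{z^2+d_k}-z^2=2L-d_k+\frac{(L-d_k)^2}{z^2+d_k}\le\frac{(\zeta^2+L)^2}{\zeta_k^2}-\zeta^2.$$
Let $\lambda_k(L)$ be the square root of the positive part of the last expression. It is nondecreasing in $L$, and $z\sigma_k\le\lambda_k(L)$. The same display with $k=2$ and $\sigma_2^2\ge0$ gives $L\ge\zeta(\zeta_2-\zeta)>0.55$.

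Now define
$$S(\ell)=\sum_{k\ge1}\log\Big\{1+\frac{1-e^{-s}}s\,B(\lambda_k(\ell),s)\Big\},\qquad s=(\ell-0.7)^+.$$
For $\ell\le3$ this sum has at most 103 nonzero terms. For example, at $\ell=1$ the nonzero $\lambda_k$ are $1.5034$, $0.9079$ and $0.4984$, and
$$S(1)=0.3357+0.1825+0.0699=0.5881.$$
Table 1 gives all the values needed, and Appendix A gives code for reproducing them.

**Table 1.** Upper bounds on $S(\ell)$.

| $\ell$ | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 | 1.1 | 1.2 | 1.3 | 1.4 |
|---|---|---|---|---|---|---|---|---|---|
| bound | 0.49 | 0.59 | 0.57 | 0.59 | 0.59 | 0.59 | 0.59 | 0.59 | 0.59 |
| $\ell$ | **1.5** | **1.6** | **1.7** | **1.8** | **1.9** | **2.0** | **2.1** | **2.2** | **2.3** |
| bound | 0.59 | 0.59 | 0.59 | 0.58 | 0.58 | 0.57 | 0.57 | 0.57 | 0.56 |
| $\ell$ | **2.4** | **2.5** | **2.6** | **2.7** | **2.8** | **2.9** | **3.0** | | |
| bound | 0.56 | 0.55 | 0.55 | 0.54 | 0.54 | 0.53 | 0.53 | | |

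At every tabulated point, $(\ell-0.7)^++S(\ell)<\ell-0.1$. Given $L\in(0.55,3]$, choose the tabulated $\ell$ with $\ell-0.1<L\le\ell$, and take $s=(\ell-0.7)^+$. By monotonicity, the left side of (10) is at most $s+S(\ell)<\ell-0.1<L$. This proves (10) for every $L$ in the range.

**The case $L>3$.** Define $t$ by $\bar\Phi(t)=\alpha/e$, and put $s=r-t$ and $c=rs$. Since $1=\int_z^th\ge z(t-z)$,
$$s\ge\frac{L-1}z\ge\frac2z,\qquad c\ge2\Big(1+\frac3{z^2}\Big).\tag{11}$$

Build $M=M(G_\perp)$ from the vectors $y_k$, with $A=r$ and this $s$. On the event (9), let $u=r/\sqrt{1+\|y\|^2}\in[z,r]$. The vector $uy$ is a combination of the $y_k$ with coefficients in $[0,r]$ summing to $u$, and $\|uy\|^2=r^2-u^2$. Multiplying (9) by $u$ gives
$$r^2\le uG_0+\langle uy,G_\perp\rangle\le u(G_0+s)+M+\frac{r^2-u^2}2.$$
Hence $G_0+s\ge\nu(M)$, where
$$\nu(m)=\min_{z\le u\le r}\frac{r^2+u^2-2m}{2u}.$$
The function $\nu$ equals $\sqrt{r^2-2m}$ until it reaches $z$, and then continues linearly with slope $-1/z$. Thus $\nu(0)=r$ and $\nu'=-1/\max(\nu,z)$.

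For $v\ge z$ we have $vs\ge2$ by (11), so $(v-s)^2+8\le(v+s)^2$. The last inequality in (4) then gives $(\log h)'(v-s)\ge1/v$. It follows that $h(v-s)/v$ increases on $[z,r]$. Since $h$ is also increasing, for all $m\ge0$,
$$\frac d{dm}\log\bar\Phi\{\nu(m)-s\}=\frac{h\{\nu(m)-s\}}{\max\{\nu(m),z\}}\le\frac{h(t)}r=:\gamma.$$
Moreover $\gamma\le1$, because $h(t)<t+1/t\le t+s$. Independence of $G_0$ and $M$, Jensen's inequality and (8) now give
$$p_{SW}\le E\bar\Phi\{\nu(M)-s\}\le\bar\Phi(t)\,(Ee^M)^\gamma\le\frac\alpha e\exp\Big\{\frac\gamma s\sum_kB(\sigma_k,s)\Big\}.\tag{12}$$

It remains to show that the exponent is less than one. By the integral form of $B$,
$$\sum_kB(\sigma_k,s)=\int_0^{\sigma_1}\#\{k:\sigma_k>\sigma\}\,\varphi(s/\sigma)\,d\sigma.$$
Put $\xi=r/\sqrt{1+\sigma^2}\in[z,r]$. Then $\sigma_k>\sigma$ means $k<\alpha/\bar\Phi(\xi)$, so the count is at most $1.193\,\alpha\xi/\varphi(\xi)$.

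Substitute $\eta=\sqrt{r^2-\xi^2}$. We have $\sigma=\eta/\xi$, $d\sigma=r^2\xi^{-3}d\eta$ and
$$\frac{\varphi(s/\sigma)}{\varphi(\xi)}=\frac{\varphi(\eta-c/\eta)}{\varphi(t)},\qquad\frac{r^2}{\xi^2}\le1+\frac{\eta^2}{z^2}.$$
Consequently,
$$\sum_kB(\sigma_k,s)\le\frac{1.193\,\alpha}{\varphi(t)}\int_0^\infty\Big(1+\frac{\eta^2}{z^2}\Big)\varphi\Big(\eta-\frac c\eta\Big)d\eta=\frac{1.193\,\alpha}{2\varphi(t)}\Big(1+\frac{c+1}{z^2}\Big).$$
The integral is evaluated from the identity
$$\int_0^\infty e^{-\omega\eta^2/2-c^2/(2\eta^2)}d\eta=\sqrt{\pi/(2\omega)}\,e^{-c\sqrt\omega}$$
and its derivative at $\omega=1$.

Let $\epsilon=z^{-2}<0.261$. Using $\alpha h(t)/\varphi(t)=e$ and (11), the exponent in (12) is at most
$$\frac{1.193\,e}2\Big\{\frac{1+\epsilon}c+\epsilon\Big\}\le\frac{1.193\,e}2\Big\{\frac{1+\epsilon}{2(1+3\epsilon)}+\epsilon\Big\}.$$
The right side increases with $\epsilon$ and is below $0.997$ at $\epsilon=0.261$. Hence $p_{SW}<\alpha$ in this case too.

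Applying the argument to every subfamily, we reach the main conclusion.

**Theorem 1.** *Let $\alpha\le0.025$, and let $R$ be any positive definite correlation matrix of any dimension. If Holm's procedure rejects all hypotheses at level $\alpha$, so does the closed signed Wald procedure with equal weights. Equivalently, every intersection p-value is at most*
$$\max_{1\le k\le J}k\,p_{[k]}$$
*whenever this maximum does not exceed $0.025$.*

The conjunctive power is thus at least that of Holm's procedure under every data distribution.

### 4.3 Sharpness for many hypotheses

Let $J\to\infty$, let all correlations equal $\rho=1/\log J$, and let every marginal p-value equal $(\log J)^3/J=\bar\Phi(\xi)$. Since $a^\top Ra\ge\rho(\sum_ja_j)^2$, equation (2) gives $\sqrt\rho\,T(x)\le\xi$.

Write $X_j=\sqrt\rho\,Y_0+\sqrt{1-\rho}\,Y_j$. Put $m=\lceil(\log J)^2\rceil$ and $\xi'=\bar\Phi^{-1}(2m/J)\le\sqrt{2/\rho}$. With probability tending to one, at least $m$ of $Y_1,\dots,Y_J$ exceed $\xi'$. The vector $a$ that averages $m$ such coordinates has $a^\top Ra\le\rho(1+\rho)$. On this event,
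$$\sqrt\rho\,T(X)\ge(1-\rho)\xi'-\sqrt\rho\,|Y_0|\ge\xi'-\sqrt\rho\,(\sqrt2+|Y_0|).$$

On the other hand,
$$(\xi'-\xi)h(\xi')\ge\log\frac{(\log J)^3}{2m}\to\infty,$$
while $h(\xi')=O(\rho^{-1/2})$. Hence $(\xi'-\xi)/\sqrt\rho\to\infty$, and $p_{SW}\to1$.

We conclude that the test can fail at any fixed level even though all marginal p-values equal $(\log J)^3/J$. In particular, Theorem 1 becomes false if $\alpha/k$ in (3) is replaced by $Ck^{-\kappa}$ or by $C(1+\log k)^4/k$, for any $C>0$ and $\kappa<1$.

### 4.4 Weighted tests

Suppose now that $\alpha\le0.1$ and $R_{ij}\le0$ for all $i\ne j$. Let $b=R^{-1}w$, the unique maximizer of $2b^\top w-b^\top Rb$. Replacing each coordinate by its absolute value cannot lower this criterion, so $b\ge0$. Then $b_j=w_j-\sum_{i\ne j}R_{ji}b_i>0$, and (1) gives $T_w(\mathbf 1)^2=\sum_jb_jw_j$.

Using $Rb=w$, we obtain the standard identity
$$a^\top Ra-\sum_j\frac{w_j}{b_j}a_j^2=-\sum_{i<j}R_{ij}b_ib_j\Big(\frac{a_i}{b_i}-\frac{a_j}{b_j}\Big)^2\ge0.$$
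Inserting this in (1) and maximizing coordinatewise shows that $Q=T_w(X)/T_w(\mathbf 1)$ satisfies
$$Q^2\le\frac{\sum_jb_jw_j(X_j^+)^2}{\sum_jb_jw_j}.$$
Thus $EQ^2\le1/2$ and $0\le Q\le\max_jX_j^+$.

Apply (6) to the convex function $Q$. The bound $P(Q\ge v)\le J\bar\Phi(v)$ for $v>0$ forces $\beta\le1$. Write the tangent line, evaluated at $Y$, as $Y+d$ with
$$d=q(z)-z+(1-\beta)(z-Y).$$
Since $\{(Y+d)^+\}^2\ge(Y^+)^2+2dY^+$,
$$\frac12\ge EQ^2\ge\frac12+\frac{2\{q(z)-z\}}{\sqrt{2\pi}}+2(1-\beta)\Big(\frac z{\sqrt{2\pi}}-\frac12\Big).$$
The last term is nonnegative because $z\ge1.28>\sqrt{\pi/2}$. Hence $q(z)\le z$. By homogeneity $Q$ has no atom at $z$, and so $P(Q\ge z)\le\alpha$.

If all $p_j\le\alpha$, then $T_w(x)\ge zT_w(\mathbf 1)$, and therefore $p_{SW,w}\le\alpha$. The sign condition on $R$ is inherited by every subfamily.

Conversely, suppose that $R_{12}>0$. Take $x=z\mathbf 1$ and weights with $w_2\le R_{12}w_1$. By (5), $H_1\cap H_2$ is not rejected. In summary:

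**Theorem 2.** *Let $\alpha\le0.1$. The following are equivalent.*

1. *For every choice of positive weights, the closed weighted signed Wald procedure rejects all hypotheses whenever $\max_jp_j\le\alpha$.*
2. *$R_{ij}\le0$ for all $i\ne j$.*

Under these conditions the procedure rejects all hypotheses on exactly the same data as the unadjusted tests, whatever the weights.

## 5 Application

For the FLOW trial, Pipper et al. (2025) report marginal p-values of $0.002$, $<0.001$ and $<0.001$. Hence $\max_kk\,p_{[k]}\le0.003$. By Theorem 1, all three equal-weight adjusted p-values are at most $0.003$. This conclusion requires no correlation estimate, projection algorithm or simulation.

Their covariance estimate gives $R_{12}=-0.08$, $R_{13}=0.24$ and $R_{23}=0.95$. Theorem 2 shows that the p-value for $H_1\cap H_2$ is at most $p_1$ under every weighting. It also shows that the analogous statement fails for some data and weights in the other two pairs.

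In their simulation, the estimators of $\theta_1$ and $\theta_2$ are uncorrelated. Theorem 2 then accounts for one part of the coincidence in their Table 2: the test of $H_1\cap H_2$ never blocks two marginally significant results, under either weighting.

## 6 Discussion

Choosing the closed signed Wald procedure over Holm's can lose individual rejections, but at the conventional one-sided level it never loses the rejection of all hypotheses. A conjunctive power calculation for Holm's procedure is therefore a lower bound for the equal-weight signed Wald procedure. When no estimated correlation is positive, the weights can be chosen for their effect on individual hypotheses at no cost in conjunctive power.

Theorem 1 does not extend to the minimum p-value procedure calibrated with the joint distribution. For two hypotheses, its critical value $t$ satisfies $t-z\sim\sqrt{(1-\rho)/\pi}$ as $\rho\to1$, so eventually $\rho t\ge z$. At $x=(t,z)$ it rejects both hypotheses. There $T(x)=t$, and $P\{T(X)\ge t\}>P(\max_jX_j\ge t)=\alpha$.

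The limit $0.025$ in Theorem 1 comes from the estimates in Section 4.2, and we do not claim that it is the largest possible. For Theorem 2, the largest possible limit lies between $0.1$ and $0.15$ by Section 3. Determining these two limits remains open.

## A Software implementation

The following R code evaluates the sums bounded in Table 1. The proof needs only $S(0.6)<0.5$ and $S(\ell)<0.6$ at the other 24 points.

```r
S <- function(l) {
  z <- qnorm(0.975)
  s <- max(l - 0.7, 0)
  v <- (z^2 + l)^2 / qnorm(1 - 0.025 / (1:200))^2 - z^2
  lambda <- sqrt(v[v > 0])
  B <- lambda * dnorm(s / lambda) - s * pnorm(-s / lambda)
  cs <- if (s > 0) -expm1(-s) / s else 1
  sum(log1p(cs * B))
}
sapply((6:30) / 10, S)
```
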